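\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{propos}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{intuition}{Intuition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}

\begin{document}

\title{Dimension-Free Bounds for Out-of-Distribution Channel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If two quantum channels nearly agree on random product states, must they nearly agree on entangled states? The answer is known to be yes for unitaries and for sparse Pauli channels. We show that it is yes for all channels with a small environment. For channels of Kraus rank $r$, the trace distance between the Choi states is at most $3r^2T^{\alpha}$, where $T$ is the average trace distance between the outputs on product inputs and $\alpha>0$ does not depend on the number of qubits. The inputs may be drawn from any unbiased and informationally complete single-qubit ensemble, however noisy, and we prove that both conditions are necessary. For Haar-random or stabilizer product states, we also obtain a bound valid for every pair of channels, in which the cost of generalization is set by the entropy exchange of just one of them. We close with no-go results, which show that purely multiplicative bounds already fail at Kraus rank two and that our exponent has the optimal dependence on the depolarizing rate up to a constant factor.
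\end{abstract}

\maketitle

\section{Introduction}

A quantum process is usually probed with states that are easy to prepare and then used on states that are not. Product states need only single-qubit gates, whereas the states that occur inside a computation or a simulation are often highly entangled. A model fitted to the first kind of data is therefore useful only if it generalizes out of distribution. Linearity does not ensure this, because expanding an entangled state in product states can amplify errors exponentially.

For unitary processes the amplification does not occur. Caro \emph{et al.}\ showed that the risks on product-Haar and global-Haar inputs agree up to a constant~\cite{caro}. Favre, Angrisani and Holmes extended this comparison to general ensembles in terms of their bias and expressivity~\cite{fah}. Much less is known for channels. Closeness to a unitary target can be checked on two product bases~\cite{hofmann}, Pauli error rates can be estimated from product inputs~\cite{fo}, and local properties of the output can be predicted for a wide class of testing ensembles~\cite{hcp}. For the full output state, Ref.~\cite{fah} proved polynomial bounds for sparse Pauli channels, together with counterexamples for more general ones. It concluded that unitarity plays a distinctive role, and it asked which broader classes of channels allow polynomial transfer.

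In this work, we show that the class of \emph{all} channels of polynomial Kraus rank allows it. We assume no locality, no Pauli structure and no bound on circuit size. This class includes every unitary circuit that acts on the input and on any number of fresh ancillas, and then discards logarithmically many qubits. Our bounds do not involve the number of qubits. They control the trace distance between Choi states, and through it the risk on every unbiased testing ensemble.

We also determine exactly which independent and identically distributed product ensembles can be used for training. The single-qubit ensemble must be unbiased and informationally complete, and nothing else is required. In particular, each input qubit may be depolarized at any constant rate below one. With the Hilbert--Schmidt loss, such noise forces an exponential overhead even for unitaries~\cite{fah}. With the trace-distance loss, we find that it changes only an exponent.

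For pure inputs we can say more. Biased ensembles generalize to all testing ensembles with a comparable average state. For Haar-random or stabilizer product states, the trace-distance risk controls the global-Haar risk for every pair of channels. It controls the Choi distance as soon as one of the two channels has small entropy exchange. A learner who chooses a model with a small environment therefore needs no assumption on the target.

The closest earlier results in spirit concern population recovery. De, Saks and Tang~\cite{dst}, building on Lovett and Zhang~\cite{lz}, showed that a sparse distribution on bit strings can be recovered in polynomial time from samples with any constant rate of bit flips below one half. Without sparsity this is impossible~\cite{psw,dos}, and the same obstacle appears when Pauli channels are estimated from noisy inputs~\cite{os}. Our main theorem is a noncommutative counterpart of the stability statement behind Ref.~\cite{dst}, with Kraus rank in place of support size. The classical proof relies on the Hamming geometry of the support, which has no evident analogue for Kraus operators. We use a new matrix inequality instead (Lemma~\ref{lem:sqrt}).

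\section{Background}

Let $\cE$ and $\cF$ be channels from $n$ qubits to a common finite-dimensional output space. One of them is the target and the other is the model. We write $\Delta=\cE-\cF$ and $d=2^n$. For a distribution $\cP$ of input states, we consider the two risks
\begin{equation}
R_{\cP}=\tfrac12\,\Ex_{\rho\sim\cP}\|\Delta(\rho)\|_2^2,
\qquad
T_{\cP}=\tfrac12\,\Ex_{\rho\sim\cP}\|\Delta(\rho)\|_1 .
\end{equation}
The Hilbert--Schmidt risk $R_{\cP}$ is the one used in Ref.~\cite{fah}. The trace risk $T_{\cP}$ measures how well the two outputs can be told apart, and it remains meaningful when they are highly mixed. One always has $R_{\cP}\le T_{\cP}\le1$.

It is convenient to treat all testing ensembles at once. Write $\kket{A}=\sum_{ij}A_{ij}|i\rangle|j\rangle$. For an invertible state $\Gamma$, define
\begin{equation}
D_\Gamma=(\Delta\otimes\mathrm{id})\big(\kket{\sqrt\Gamma}\bbra{\sqrt\Gamma}\big),
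\qquad
\delta_\Gamma=\tfrac12\|D_\Gamma\|_1 .
\end{equation}
We omit the subscript when $\Gamma=I/d$. Then $D=J_{\cE}-J_{\cF}$ is the difference of the normalized Choi states, and $\delta$ is the \emph{Choi distance}, studied as an average-case metric in Ref.~\cite{acid}. A standard steering argument (Lemma~\ref{lem:basic}) gives
\begin{equation}\label{eq:steer}
\Ex_{\rho\sim\cP_{\rm test}}[\rho]\le\kappa\,\Gamma
\quad\Longrightarrow\quad
R_{\cP_{\rm test}}\le T_{\cP_{\rm test}}\le\kappa\,\delta_\Gamma .
\end{equation}
Thus $\delta$ bounds both risks on every ensemble with average state $I/d$. Examples are the global Haar ensemble $\Haar_n$, the uniform distribution on any orthonormal basis, and all locally scrambled ensembles.

We measure the size of the environment in two ways. The \emph{Kraus rank} of $\cE$ is the rank of $J_{\cE}$, which is the smallest environment dimension in a dilation of $\cE$. The \emph{entropy exchange}~\cite{schumacher} is $S(\cE)=-\Tr J_{\cE}\log_2J_{\cE}$. For a state $\rho$, we write $\tail_r(\rho)$ for the sum of all its eigenvalues except the $r$ largest.

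\section{Preliminaries}

Our training ensembles have the form $\cP^{\otimes n}$, where $\cP$ is a distribution of single-qubit states $\rho=(I+\boldsymbol v\cdot\boldsymbol\sigma)/2$ that may be pure or mixed. Let $C=\Ex[\boldsymbol v\boldsymbol v^{\mathsf T}]$, with eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$.

\medskip
\paragraph*{Bias and expressivity.}
On one qubit, the two quantities introduced in Ref.~\cite{fah} are the bias $\nu=|\Ex\,\boldsymbol v|$ and the expressivity $\eta=\lambda_1+\lambda_2\le2/3$. We call $\cP$ \emph{unbiased} if $\nu=0$.

\medskip
\paragraph*{Visibility.}
We call $\cP$ \emph{informationally complete} if its support spans the $2\times2$ matrices. For an unbiased ensemble this means $\lambda_1>0$. We quantify it by the \emph{visibility}
\begin{equation}
s=\lambda_1/\ell\le1/3,
\end{equation}
where $\ell$ is the largest length of a Bloch vector in the support. Unitary learning needs the ensemble to extend in two Bloch directions, which is the condition $\eta>0$. Channel learning needs all three.

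\medskip
\paragraph*{Illustrative example.}
Let $\cP_p$ be obtained by applying the depolarizing channel $\rho\mapsto(1-p)\rho+pI/2$ to the single-qubit Haar ensemble $\Haar_1$, or to the uniform ensemble $\Stab_1$ of the six stabilizer states. Then $\nu=0$, $s=(1-p)/3$ and $\eta=6s^2$.

\section{Channel Learning}

We begin with the general bound for product ensembles. We then give two further results for pure inputs, one that allows a bias and one that allows arbitrary channels. All proofs are in the appendices.

\subsection{General visibility dependent bound}

\begin{thm}[General channel learning guarantee]\label{thm:main}
Let $\cP$ be an unbiased distribution of pure or mixed single-qubit states with visibility $s>0$. Then, for every $n$ and all channels $\cE,\cF$ of Kraus rank at most $r$,
\begin{equation}\label{eq:main}
T_{\cP^{\otimes n}}\;\le\;\delta\;\le\;3r^2\,\big(T_{\cP^{\otimes n}}\big)^{s^2/230}.
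\end{equation}
\end{thm}

For fixed $\cP$, a training risk that is polynomially small in $\varepsilon/r$ therefore gives a risk of at most $\varepsilon$ on every testing ensemble with average state $I/d$. The loss lies in $[0,1]$. By Hoeffding's inequality, $\mathrm{poly}(r/\varepsilon)\log(2|\mathcal H|)$ training inputs then suffice for a finite class $\mathcal H$ of models.

\begin{corol}[Noise tolerance]\label{cor:noise}
For every depolarizing rate $p<1$, every $n$ and all channels of Kraus rank at most $r$,
\begin{equation}
R_{\Haar_n}\le T_{\Haar_n}\le\delta\le 3r^2\big(T_{\cP_p^{\otimes n}}\big)^{(1-p)^2/2070}.
\end{equation}
\end{corol}

For $p>0$ these training states have exponentially small purity. There is no conflict with the purity penalty of Ref.~\cite{fah}, which concerns $R_{\cP}$. The outputs on noisy inputs are close in Hilbert--Schmidt norm because they are very mixed, but they remain distinguishable.

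The proof of Theorem~\ref{thm:main} has two main steps. The first replaces each input by its square root. For depolarized stabilizer inputs, we show that
\begin{equation}\label{eq:sqrt-main}
\Ex\,\|\Delta(\sqrt\rho)\|_2^2\le8r^3\Big(\tfrac12\Ex\,\|\Delta(\rho)\|_1\Big)^{1/6}.
\end{equation}
Since $\|\sqrt\rho\|_2=1$, the left side is a quadratic risk that is not suppressed by the purity. It depends on the ensemble only through the bipartite state $\Ex\kket{\sqrt\rho}\bbra{\sqrt\rho}$. The second step removes the correlations from this bipartite state by analytic continuation, which turns the left side into $\|D\|_2^2$.

\subsection{Biased pure-state ensembles}

For pure states $\sqrt\rho=\rho$, so the first step is unnecessary. The second step allows an arbitrary average state.

\begin{thm}[Biased pure-state guarantee]\label{thm:pure}
Let $\cP$ be an informationally complete distribution of pure single-qubit states with average state $\gamma$. Choose $q\in(0,1)$ such that
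\begin{equation}\label{eq:q}
\Ex_{\psi\sim\cP}\big[\psi\otimes\psi^{\mathsf T}\big]\ge q\,\gamma\otimes\gamma^{\mathsf T}.
\end{equation}
Then, for every $n$ and all channels of Kraus rank at most $r$,
\begin{equation}
\delta_{\gamma^{\otimes n}}\le3r^{3/2}\big(R_{\cP^{\otimes n}}\big)^{q/13}.
\end{equation}
\end{thm}

The left side of Eq.~\eqref{eq:q} is half the moment matrix of Ref.~\cite{fah}. It is invertible exactly when $\cP$ is informationally complete, so a suitable $q$ always exists. By Eq.~\eqref{eq:steer}, the guarantee extends to every testing ensemble whose average state is at most $\kappa\gamma^{\otimes n}$, at the cost of a factor $\kappa$. The proof applies without change in any local dimension.

\subsection{Arbitrary channels}

For the two standard product ensembles, there is a bound with no hypothesis on the channels.

\begin{thm}[Universal product-to-Haar guarantee]\label{thm:universal}
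Let $T$ be the trace risk on $\Haar_1^{\otimes n}$ or on $\Stab_1^{\otimes n}$. Then, for every $n$, all channels $\cE,\cF$ and every integer $r\ge1$,
\begin{equation}
R_{\Haar_n}\le7\sqrt T,
\qquad
\delta\le\tail_r(J_{\cE})+4\sqrt r\,T^{1/4}.
\end{equation}
If both channels are unital, then $R_{\Haar_n}\le2T$.
\end{thm}

\begin{corol}[One small environment suffices]\label{cor:onesided}
Let $R$ and $T$ be the two risks on $\Haar_1^{\otimes n}$ or on $\Stab_1^{\otimes n}$, and let $\cF$ be any channel. If $\cE$ has Kraus rank at most $r$, then
\begin{equation}\label{eq:onesided}
\delta\le4\,(r^5R)^{1/8}.
\end{equation}
For an arbitrary channel $\cE$ and $0<T<1$,
\begin{equation}\label{eq:entropy}
\delta\le\frac{4S(\cE)}{\log_2(1/T)}+4T^{1/8}.
\end{equation}
\end{corol}

Equation~\eqref{eq:onesided} gives a guarantee of exactly the form considered in Ref.~\cite{fah}. For every $B>0$ and every testing ensemble with average state $I/d$,
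\begin{equation}\label{eq:AB}
R_{\cP_{\rm test}}\le\frac{4^8r^5}{B^7}\,R_{\Haar_1^{\otimes n}}+B .
\end{equation}
Here $r$ can be the Kraus rank of the model, which the learner knows, and the training risk can be estimated with swap tests. The guarantee can therefore be checked without any promise about the target.

Equation~\eqref{eq:entropy} also covers channels of full rank. Consider a circuit of $g\ge2$ two-qubit gates, each replaced independently with probability $p$ by some two-qubit channel. The pattern of faults has entropy $g\,h_2(p)$, where $h_2$ is the binary entropy, and each fault multiplies the Kraus rank by at most $16$. Hence $S(\cE)\le g(h_2(p)+4p)$. If the expected number of faults is bounded, this is $O(\log g)$, and $T\le g^{-O(1/\varepsilon)}$ ensures $\delta\le\varepsilon$.

\section{No-Go Results}

We now show that the hypotheses above are needed. The constructions are given in Appendix~\ref{app:nogo}.

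\medskip
\paragraph*{No other product ensemble generalizes to Haar-random inputs.}
The informationally incomplete case of the next result is the real-to-complex counterexample of Ref.~\cite{fah}.

\begin{propos}[Necessity of both conditions]\label{prop:necessary}
Suppose that the single-qubit distribution $\cP$ is biased or is not informationally complete. Then there is $c>0$ such that, for every $n\ge2$, some pair of channels of Kraus rank at most two has $R_{\Haar_n}\ge1/3$ and $T_{\cP^{\otimes n}}\le2e^{-c(n-1)}$.
\end{propos}

Together with Theorem~\ref{thm:main}, this gives a dichotomy. Either $\cP^{\otimes n}$ generalizes to Haar-random inputs at a cost polynomial in $r$ and independent of $n$, or the cost is at least exponential in $n$ already for $r=2$.

\medskip
\paragraph*{The expressivity limits the exponent.}
For unitaries, the expressivity enters as a multiplicative factor $1/\eta$~\cite{fah}. From Kraus rank two onwards, it constrains the exponent.

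\begin{propos}[No multiplicative bound]\label{prop:exponent}
Let $\cP$ have expressivity $\eta>0$, and let $A,\alpha>0$. Suppose that one of the inequalities
\[
\delta\le A\,(T_{\cP^{\otimes n}})^\alpha,
\qquad
R_{\Haar_n}\le A\,(R_{\cP^{\otimes n}})^\alpha
\]
holds for all $n$ and all channels of Kraus rank at most two. Then $\alpha\le\eta\le2/3$.
\end{propos}

In particular, no bound of the form~\eqref{eq:AB} with a coefficient independent of $n$ can have $B=0$. For depolarized inputs, the best exponent lies between $s^2/230$ and $6s^2$. The quadratic dependence on $1-p$ in Corollary~\ref{cor:noise} is therefore optimal.

\medskip
\paragraph*{The size of the environment matters.}

\begin{propos}[Large environments]\label{prop:environment}
\leavevmode
\begin{enumerate}
\item For $1\le k\le n$, there are channels of Kraus rank $2^k$ and entropy exchange $k$ with $\delta=1$ and $T_{\Haar_1^{\otimes n}}=2^{-k}$.
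\item There are Pauli channels on $n+1$ qubits, of Kraus rank $n+1$, with $R_{\Haar_{n+1}}\ge1/20$ and $R_{\Haar_1^{\otimes(n+1)}}=1/(3n)$.
\item Let $\cE$ be the identity channel. There is a Pauli channel $\cF$ of Kraus rank $n$ with $R_{\Haar_n}\ge1/3$ and $T_{\cP_p^{\otimes n}}\le1/\sqrt{np}$ for all $p>0$.
\end{enumerate}
\end{propos}

Part 1 shows that a polynomial dependence on $r$ is unavoidable, and that the first term of Eq.~\eqref{eq:entropy} is optimal up to a constant. Part 2 shows that $T$ cannot be replaced by $R$ in Theorem~\ref{thm:universal}. Part 3 shows that, for noisy inputs, the rank of both channels must be bounded.

\section{Discussion}

Generalization from product states to entangled states does not require unitarity. A small environment is enough, and the cost grows polynomially with its dimension. Unitarity provides two further benefits: the comparison is multiplicative, and informationally incomplete ensembles can be used. Both are lost at Kraus rank two. This accounts for the two channel counterexamples of Ref.~\cite{fah}. The first uses channels of Kraus rank $2^n$, and the second uses an ensemble of zero visibility.

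Our guarantees concern averages. Worst-case versions fail even for unitaries, since a reflection about a single state is exponentially close to the identity in Choi distance. Theorem~\ref{thm:main} is also information-theoretic. It shows that noisy product data determine the channel stably, but it does not provide an efficient way to estimate or minimize the trace risk on highly mixed outputs.

We have not optimized the constants. For product-Haar inputs and fixed Kraus rank $r\ge2$, our results place the best exponent in $R_{\Haar_n}\le A_rR^\alpha$ between $1/4$ and $2/3$. We also do not know whether Theorem~\ref{thm:pure} extends, with the trace risk, to ensembles that are both biased and mixed.

\appendix

\section{Preliminaries}\label{app:prelim}

This appendix collects some standard estimates. Throughout, $|A|=(A^\dagger A)^{1/2}$, and a contraction is a matrix of operator norm at most one.

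\begin{lem}[Basic facts]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item $R_{\cP}\le\Ex_{\rho\sim\cP}\big(\tfrac12\|\Delta(\rho)\|_1\big)^2\le T_{\cP}$.
\item If $\Gamma$ is an invertible state and $\Ex_{\rho\sim\cP}[\rho]\le\kappa\Gamma$, then $T_{\cP}\le\kappa\delta_\Gamma$.
\item $R_{\Haar_n}=\frac{d}{2(d+1)}\big(\|\Delta(I/d)\|_2^2+\|D\|_2^2\big)$.
\item For states $\rho,\rho'$, we have $\tfrac12\|\rho-\rho'\|_1\le\tail_r(\rho)+\sqrt r\,\|\rho-\rho'\|_2$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The positive and negative parts of a traceless Hermitian matrix $A$ each have trace $\|A\|_1/2$. Hence $\|A\|_2^2\le\|A\|_1^2/2$.

(2) Let $M_\rho=(\Gamma^{-1/2}\rho\,\Gamma^{-1/2})^{\mathsf T}\ge0$. Then $\Delta(\rho)=\Tr_2[(I\otimes M_\rho)D_\Gamma]$. Splitting $D_\Gamma$ into its positive and negative parts gives $\|\Delta(\rho)\|_1\le\Tr[(I\otimes M_\rho)|D_\Gamma|]$. Now use $\Ex M_\rho\le\kappa I$.

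(3) This follows from $\Ex\,\psi^{\otimes2}=(I+\mathrm{SWAP})/(d(d+1))$ and $\|D\|_2^2=d^{-2}\sum_{ij}\|\Delta(|i\rangle\langle j|)\|_2^2$.

(4) The left side is the sum of the positive eigenvalues of $\rho-\rho'$. The $r$ largest contribute at most $\sqrt r\|\rho-\rho'\|_2$. Since $\rho-\rho'\le\rho$, each remaining one is at most the corresponding eigenvalue of $\rho$.
\end{proof}

We use Hadamard's three-lines theorem in the following form. Let $g$ be bounded and continuous on a closed strip and analytic inside it. Suppose that $|g|\le M_0$ on one edge and $|g|\le M_1$ on the other. Then $|g|\le M_0^{1-\theta}M_1^\theta$ on the line that lies a fraction $\theta$ of the way from the first edge to the second. The next lemma is a classical consequence.

\begin{lem}[Propagation of smallness]\label{lem:slit}
Let $q\in(0,1)$ and $\varepsilon\ge0$. If a polynomial $g$ satisfies $|g|\le1$ on the closed unit disc and $|g|\le\varepsilon$ on $[1-q,1]$, then $|g(0)|\le\varepsilon^{q/\pi}$.
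\end{lem}
\begin{proof}
We may assume $\varepsilon\le1$. Put $u=1-q$ and $\phi(w)=(u+\tanh^2w)/(1+u\tanh^2w)$. On the strip $0\le\operatorname{Im}w\le\pi/4$ we have $|\tanh w|\le1$, and so $|\phi|\le1$. The real line is mapped into $[u,1]$, and $\phi(i\arctan\sqrt u)=0$. The three-lines theorem for $g\circ\phi$ gives $|g(0)|\le\varepsilon^\theta$ with
\[
\theta=\frac4\pi\Big(\frac\pi4-\arctan\sqrt u\Big)\ge\frac4\pi\cdot\frac{1-\sqrt u}{2}\ge\frac q\pi .\qedhere
\]
\end{proof}

Finally, we fix a representation of $\Delta$. Suppose that both channels have Kraus rank at most $r$, and put $m=2r$. Listing the Kraus operators of both channels gives $\Delta(A)=\sum_{i=1}^mc_iK_iAK_i^\dagger$, with signs $c_i$ and contractions $K_i$. Let $K$ be the block row $m^{-1/2}(K_1,\dots,K_m)$, and let $N$ be the block column with entries $m^{-1/2}c_iK_i^\dagger$. Then $K$ and $N$ are contractions, and
\begin{equation}\label{eq:KN}
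\Delta(A)=m\,K(I_m\otimes A)N .
\end{equation}

\section{General framework}\label{app:framework}

\subsection{Comparison of quadratic risks}

\begin{defn}[Coupling]
Let $\gamma$ be an invertible single-site state. A \emph{coupling} of $\gamma$ is a bipartite state $\omega$ with marginals $\gamma$ and $\gamma^{\mathsf T}$. Equivalently, $\omega=\Ex\kket Y\bbra Y$ for a random matrix $Y$ with $\Ex YY^\dagger=\Ex Y^\dagger Y=\gamma$. Its \emph{quadratic risk} is
\[
f(\omega)=\Ex\,\|\Delta(Y_1\otimes\dots\otimes Y_n)\|_2^2,
\]
where the $Y_u$ are independent copies of $Y$. This involves only second moments, so it depends only on $\omega$.
\end{defn}

The product coupling $\omega_0=\gamma\otimes\gamma^{\mathsf T}$ satisfies
\begin{equation}\label{eq:product-coupling}
\Ex\,YAY^\dagger=\Tr_2[(I\otimes A^{\mathsf T})\omega_0]=\Tr(\gamma A)\,\gamma .
\end{equation}

\begin{lem}[Transfer]\label{lem:transfer}
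Let $\omega$ be a coupling of $\gamma$ with $\omega\ge q\,\omega_0$ for some $q\in(0,1)$, and let $\Gamma=\gamma^{\otimes n}$. If both channels have Kraus rank at most $r$, then
\[
\delta_\Gamma\le2r^{3/2}\big(2f(\omega)\big)^{q/(4\pi)} .
\]
\end{lem}
\begin{intuition}
Under $\omega$, a random fraction $q$ of the sites is uncorrelated. We show that a small risk stays small when correlations are added on these sites. This gives a whole interval of couplings with small risk, from which we continue analytically to $\omega_0$. The statement is a relative of reverse hypercontractivity~\cite{morss,bdr}. Analytic continuation is used in a similar way in lossy population recovery~\cite{ms,psw,dos}.
\end{intuition}
\begin{proof}
The state $\omega_1=(\omega-q\omega_0)/(1-q)$ is a coupling. For $z\in[0,1]$, put $\omega_z=z\omega_1+(1-z)\omega_0$ and $g(z)=f(\omega_z)/m^2$. Note that $\omega=\omega_{1-q}$. We prove two claims.

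\medskip\noindent
\emph{Claim 1.} The function $g$ is a polynomial with $|g|\le1$ on the closed unit disc, and $g(0)=\|D_\Gamma\|_2^2/m^2$.

\smallskip\noindent
\emph{Claim 2.} For $z\in[1-q,1]$, we have $0\le g(z)\le\sqrt{2f(\omega)}$.

\medskip
Given the claims, Lemma~\ref{lem:slit} yields $\|D_\Gamma\|_2\le2r(2f(\omega))^{q/(4\pi)}$. The matrix $D_\Gamma$ is a difference of two states of rank at most $r$. Lemma~\ref{lem:basic}(4) therefore gives $\delta_\Gamma\le\sqrt r\|D_\Gamma\|_2$, and the result follows.

\medskip\noindent
\emph{Proof of Claim 1.} Define the sesquilinear form $\beta_z(A,B)=\Ex\Tr(A^\dagger\mathbf Y^\dagger B\mathbf Y)$, where $\mathbf Y=\bigotimes_uY_u$ and the $Y_u$ realize $\omega_z$. With $G_{ij}=K_i^\dagger K_j$, expanding the square gives
\[
f(\omega_z)=\sum_{i,j=1}^mc_ic_j\,\beta_z(G_{ij},G_{ij}).
\]
By Eq.~\eqref{eq:product-coupling}, $f(\omega_0)=\sum_{ij}c_ic_j|\Tr\Gamma G_{ij}|^2$. This equals $\|D_\Gamma\|_2^2$, because $D_\Gamma=\sum_ic_i\kket{K_i\sqrt\Gamma}\bbra{K_i\sqrt\Gamma}$.

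The form $\beta_z$ is a tensor product of single-site forms. Call a single-site matrix $A$ centered if $\Tr\gamma A=0$. On one site, $\beta_z(I,I)=1$, and the marginal conditions give $\beta_z(I,A)=\beta_z(A,I)=0$ for centered $A$. For centered $A$ and $B$, Eq.~\eqref{eq:product-coupling} gives $\beta_0(A,B)=0$, so $\beta_z(A,B)=z\beta_1(A,B)$.

Write a contraction $G$ in its Efron--Stein decomposition $G=\sum_{U\subseteq[n]}G_U$. Here $G_U$ lies in the span of the tensor products that are centered on $U$ and equal to $I$ elsewhere. Then
\[
\beta_z(G,G)=\sum_Uz^{|U|}\beta_1(G_U,G_U).
\]
By Cauchy--Schwarz,
\[
|\beta_1(G_U,G_U)|^2\le\Ex\|\mathbf YG_U\|_2^2\;\Ex\|G_U\mathbf Y\|_2^2=\Tr(\Gamma G_UG_U^\dagger)\,\Tr(\Gamma G_U^\dagger G_U).
\]
The $G_U$ are orthogonal for both inner products $\Tr(\Gamma BA^\dagger)$ and $\Tr(\Gamma A^\dagger B)$. Applying Cauchy--Schwarz to the sum over $U$ gives
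\[
\sum_U|\beta_1(G_U,G_U)|\le\sqrt{\Tr(\Gamma GG^\dagger)\Tr(\Gamma G^\dagger G)}\le1 .
\]
Summing over the $m^2$ pairs $(i,j)$ proves the claim.

\medskip\noindent
\emph{Proof of Claim 2.} For $z\in[1-q,1]$, we can write $\omega_z=(1-q)\omega_1+q\omega'$ for a coupling $\omega'$. Choose a random set $F$ that contains each site independently with probability $1-q$. On $F$, draw independent matrices $Y_u$ that realize $\omega_1$, and put $A=I_m\otimes\bigotimes_{u\in F}Y_u$. On the remaining sites, let $\mathbf Y_0$ and $\mathbf Y'$ be tensor products of independent realizations of $\omega_0$ and $\omega'$, respectively. By Eq.~\eqref{eq:KN},
\[
g(1-q)=\Ex\|K(A\otimes\mathbf Y_0)N\|_2^2,\qquad
g(z)=\Ex\|K(A\otimes\mathbf Y')N\|_2^2,\qquad
\Ex\|A\|_2^2=m .
\]

Now fix $F$ and $A$. Let $\Gamma'$ be the tensor power of $\gamma$ on the complement $F^c$, and define the positive semidefinite matrices
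\[
a=\Tr_{F^c}[K^\dagger K(I\otimes\Gamma')],\qquad b=\Tr_{F^c}[NN^\dagger(I\otimes\Gamma')].
\]
Let $a_i$ and $b_j$ be their eigenvalues. Let $A_{ij}$ be the entries of $A$, with rows in an eigenbasis of $a$ and columns in an eigenbasis of $b$. Equation~\eqref{eq:product-coupling} gives
\[
\Ex_{\mathbf Y_0}\|K(A\otimes\mathbf Y_0)N\|_2^2=\Tr(aAbA^\dagger)=\sum_{ij}a_ib_j|A_{ij}|^2 .
\]
Split $A=A'+A''$, where $A'$ keeps the entries with $a_i\le b_j$. Since $K$ and $N$ are contractions,
\begin{align*}
\Ex_{\mathbf Y'}\|K(A\otimes\mathbf Y')N\|_2^2
&\le2\,\Ex_{\mathbf Y'}\|K(A'\otimes\mathbf Y')\|_2^2+2\,\Ex_{\mathbf Y'}\|(A''\otimes\mathbf Y')N\|_2^2\\
&=2\sum_{ij}\min(a_i,b_j)|A_{ij}|^2
\;\le\;2\|A\|_2\Big(\sum_{ij}a_ib_j|A_{ij}|^2\Big)^{1/2}.
\end{align*}
The equality uses only the marginals of $\omega'$. Averaging over $F$ and $A$ with Cauchy--Schwarz, we obtain
\[
g(z)\le2\sqrt{m\,g(1-q)}=2\sqrt{f(\omega)/m}\le\sqrt{2f(\omega)} .\qedhere
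\]
\end{proof}

\subsection{The square-root inequality}

Let $\Omega$ be a finite set, and attach a label $y\in\{\pm1\}^n$ to each of its elements. For $s\in(0,1)$ and $x\in\{\pm1\}^n$, let $k_x^{(s)}$ be the diagonal matrix on $\mathbb C^\Omega$ whose entry at an element with label $y$ is $\prod_u(1+sx_uy_u)$. Expectations over $x$ are uniform, so $\Ex_xk_x^{(s)}=I$.

\begin{lem}[Square-root inequality]\label{lem:sqrt}
Let $K$ be a contraction with domain $\mathbb C^\Omega$, and let $N$ be a contraction with codomain $\mathbb C^\Omega$. Writing $k_x=k_x^{(s)}$, we have
\[
\frac1{|\Omega|}\,\Ex_x\big\|K\sqrt{k_x}\,N\big\|_2^2\le\Big(\frac1{|\Omega|}\,\Ex_x\|Kk_xN\|_1\Big)^{1/6}.
\]
\end{lem}
\begin{intuition}
The matrix $k_x$ is the likelihood of a noisy observation $x$ of the label. We simulate two weaker observations from it, so that the likelihood splits into a left and a right factor. Since the two observations are independent, a single change of basis makes both factors small on average. This remains true if the observations are correlated, and a suitable correlation reproduces the second moments of $\sqrt{k_x}$. The change of basis comes from the variational formula for the fidelity~\cite{alberti}, and the last step follows Stein's interpolation method~\cite{stein}.
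\end{intuition}
\begin{proof}
By polar decomposition, we may replace $K$ and $N$ by $|K|$ and $|N^\dagger|$. By continuity, we may assume that both are positive definite. In this proof, $\tau=\Tr/|\Omega|$, and all Schatten norms are taken with respect to $\tau$. Put
\[
\varepsilon=\Ex_x\|Kk_xN\|_1,\qquad\Phi=\Ex_x\|K\sqrt{k_x}N\|_2^2 .
\]
We must show that $\Phi\le\varepsilon^{1/6}$. Choose $t\in(0,1)$ with $2t/(1+t^2)=s$, and write $h_x=k_x^{(t)}$ and $H_{xx'}=h_xh_{x'}$.

\medskip\noindent
\emph{Step 1: two independent observations.} At a single site,
\[
(1+tx_uy_u)(1+tx'_uy_u)=
\begin{cases}
(1+t^2)(1+sx_uy_u),&x_u=x'_u,\\
(1-t^2)\,\Ex_{\xi=\pm1}(1+s\xi y_u),&x_u\ne x'_u .
\end{cases}
\]
Let $x$ and $x'$ be independent, and condition on the set $U$ of sites where they agree. The signs $x_u$ on $U$ and the auxiliary signs $\xi$ outside $U$ together form a uniform string. By the triangle inequality, the conditional mean of $\|KH_{xx'}N\|_1$ is at most $(1+t^2)^{|U|}(1-t^2)^{n-|U|}\varepsilon$. The prefactor has mean one, so $\Ex_{x,x'}\|KH_{xx'}N\|_1\le\varepsilon$.

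Polar decomposition gives
\[
\|Kh_xh_{x'}N\|_1=\big\|\,|Kh_x|\,|Nh_{x'}|\,\big\|_1\ge\tau\big(|Kh_x|\,|Nh_{x'}|\big).
\]
The positive definite matrices $a=\Ex_x|Kh_x|$ and $b=\Ex_x|Nh_x|$ therefore satisfy $\tau(ab)\le\varepsilon$. They also satisfy $\tau(a),\tau(b)\le\Ex_x\tau(h_x)=1$.

\medskip\noindent
\emph{Step 2: a common factorization.} Define $\Lambda>0$ by $\Lambda^2=a^{-1/2}(a^{1/2}ba^{1/2})^{1/2}a^{-1/2}$. Then $\Lambda^2a\Lambda^2=b$, and so
\[
\tau(\Lambda^{-1}b\Lambda^{-1})=\tau(\Lambda a\Lambda)=\tau\big((a^{1/2}ba^{1/2})^{1/2}\big)\le\sqrt{\tau(ab)}\le\sqrt\varepsilon .
\]
Put $V_x=Kh_x\Lambda$ and $W_x=\Lambda^{-1}h_xN$. For \emph{every} pair $x,x'$, we have
\begin{equation}\label{eq:factor}
KH_{xx'}N=V_xW_{x'} .
\end{equation}
Let $P_x=|V_x^\dagger|$ and $Q_x=|W_x|$. Then
\[
\tau(P_x)=\big\|\,|Kh_x|\Lambda\big\|_1\le\big\|\,|Kh_x|^{1/2}\big\|_2\,\big\|\,|Kh_x|^{1/2}\Lambda\big\|_2 .
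\]
By Cauchy--Schwarz, $\Ex_x\tau(P_x)\le\sqrt{\tau(a)\tau(\Lambda a\Lambda)}$. The same argument applies to $W_x^\dagger=Nh_x\Lambda^{-1}$. Hence
\begin{equation}\label{eq:small}
\Ex_x\tau(P_x)\le\varepsilon^{1/4},\qquad\Ex_x\tau(Q_x)\le\varepsilon^{1/4}.
\end{equation}

\medskip\noindent
\emph{Step 3: correlating the observations.} Define a symmetric positive weight $\mu(x,x')$ as a product over sites. The factor at site $u$ is
\[
\mu_{=}=\frac1{8(1+t^2)}\quad\text{if }x_u=x'_u,
\qquad
\mu_{\ne}=\frac{3+t^2}{8(1+t^2)(1-t^2)}\quad\text{if }x_u\ne x'_u .
\]
Direct expansion shows that, for $y=\pm1$,
\[
\mu_=(1+ty)^4+\mu_{\ne}(1-t^2)^2=\frac{1+ty}2,
\qquad
2(\mu_=+\mu_{\ne})(1-t^2)^2=\frac{1-t^2}{1+t^2}=\sqrt{1-s^2}.
\]
Taking the product of the first identity over all sites gives
\begin{equation}\label{eq:marginal}
\sum_{x'}\mu(x,x')H_{xx'}^2=2^{-n}h_x .
\end{equation}
Now consider two labels $y,y'$ at Hamming distance $j$. In the sum $\sum_{x,x'}\mu(x,x')H_{xx'}(y)H_{xx'}(y')$, a site where the labels agree contributes the factor $1$, by the first identity. A site where they differ contributes $\sqrt{1-s^2}$, by the second. The sum is therefore $(1-s^2)^{j/2}=\Ex_x\sqrt{k_x(y)k_x(y')}$. Since $\|KAN\|_2^2$ is a quadratic form in the entries of a diagonal matrix $A$, it follows that
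\begin{equation}\label{eq:Phi}
\Phi=\sum_{x,x'}\mu(x,x')\,\|KH_{xx'}N\|_2^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: interpolation.} Consider
\[
g(z)=\sum_{x,x'}\mu(x,x')\,\tau\Big[(KH_{xx'}N)^\dagger\,P_x^z\,KH_{xx'}^{1-z}N\,Q_{x'}^z\Big].
\]
This is a finite linear combination of exponentials $e^{cz}$ with real $c$. It is thus entire and bounded on vertical strips. By Eq.~\eqref{eq:Phi}, $g(0)=\Phi$.

Suppose that $\operatorname{Re}z=-1$. By Eq.~\eqref{eq:factor},
\[
Q_{x'}^z(KH_{xx'}N)^\dagger P_x^z=(Q_{x'}^zW_{x'}^\dagger)(V_x^\dagger P_x^z),
\]
which is a product of two unitaries. Using Eq.~\eqref{eq:marginal}, we obtain
\[
|g(z)|\le\sum_{x,x'}\mu(x,x')\,\|KH_{xx'}^{1-z}N\|_1\le\sum_{x,x'}\mu(x,x')\,\tau(H_{xx'}^2)=1 .
\]

Suppose that $\operatorname{Re}z=1/4$. Put $B=H_{xx'}^2h_x^{-1}$ and $B'=H_{xx'}^2h_{x'}^{-1}$. Diagonal matrices commute, so $H_{xx'}^{1-z}=B^{1/4}H_{xx'}^{-i\operatorname{Im}z}B'^{1/4}$. Imaginary powers are unitary, and H\"older's inequality gives
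\[
\big\|P_x^zKH_{xx'}^{1-z}NQ_{x'}^z\big\|_2\le\big\|P_x^{1/4}KB^{1/4}\big\|_4\,\big\|B'^{1/4}NQ_{x'}^{1/4}\big\|_4 .
\]
Since $|\tau(A^2)|\le\|A\|_2^2$ for every matrix $A$, and $K$ is a contraction,
\[
\big\|P_x^{1/4}KB^{1/4}\big\|_4^4=\tau\big[(P_x^{1/2}KB^{1/2}K)^2\big]\le\big\|P_x^{1/2}KB^{1/2}\big\|_2^2=\tau(P_xKBK).
\]
Equation~\eqref{eq:marginal} says that $\sum_{x'}\mu(x,x')B=2^{-n}I$. With Eq.~\eqref{eq:small}, this gives
\[
\sum_{x,x'}\mu(x,x')\big\|P_x^{1/4}KB^{1/4}\big\|_4^4\le\Ex_x\tau(P_xK^2)\le\varepsilon^{1/4}.
\]
The second factor obeys the same bound, by summing over $x$ first. By Cauchy--Schwarz,
\[
\sum_{x,x'}\mu(x,x')\big\|P_x^zKH_{xx'}^{1-z}NQ_{x'}^z\big\|_2^2\le\varepsilon^{1/4}.
\]
One more application of Cauchy--Schwarz, together with Eq.~\eqref{eq:Phi}, yields $|g(z)|\le\Phi^{1/2}\varepsilon^{1/8}$.

The point $0$ lies four fifths of the way from $-1$ to $1/4$. The three-lines theorem gives $\Phi\le(\Phi^{1/2}\varepsilon^{1/8})^{4/5}$, that is, $\Phi\le\varepsilon^{1/6}$.
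\end{proof}

\section{Product distributions}\label{app:product}

We first reduce a general ensemble to depolarized stabilizer states. For $b\in\{1,2,3\}^n$ and $x\in\{\pm1\}^n$, write $\rho_{b,x}=\bigotimes_u(I+sx_u\sigma_{b_u})/2$.

\begin{lem}[Coarse-graining]\label{lem:coarse}
Let $\cP$ be unbiased with visibility $s>0$. Then $\Ex_{b,x}\|\Delta(\rho_{b,x})\|_1\le2T_{\cP^{\otimes n}}$, where $b$ and $x$ are uniform.
\end{lem}
\begin{proof}
Consider one qubit with Bloch vector $\boldsymbol v$ drawn from $\cP$. Choose $b\in\{1,2,3\}$ uniformly. Then choose $x=\pm1$ with probability $\frac12\big(1+xs(C^{-1}\boldsymbol v)_b\big)$. This is a valid probability, because $s|C^{-1}\boldsymbol v|\le s\ell/\lambda_1=1$. Since $\Ex\boldsymbol v=0$, the pair $(b,x)$ is uniform, and
\[
\Ex[\boldsymbol v\mid b,x]=xs\,CC^{-1}\boldsymbol e_b=xs\,\boldsymbol e_b .
\]
Do this independently on each qubit. Conditioned on all the labels, the mean input state is $\rho_{b,x}$. The claim follows from convexity of the trace norm.
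\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T=T_{\cP^{\otimes n}}$. The lower bound is Lemma~\ref{lem:basic}(2).

For the upper bound, fix $b$ and work in the product eigenbasis of the $\sigma_{b_u}$. Take $\Omega=[m]\times\{\pm1\}^n$, so that $|\Omega|=md$ and $I_m\otimes\rho_{b,x}=k_x/d$. By Eq.~\eqref{eq:KN},
\[
\|\Delta(\rho_{b,x})\|_1=\frac{m^2}{|\Omega|}\|Kk_xN\|_1,
\qquad
\|\Delta(\sqrt{\rho_{b,x}})\|_2^2=\frac{m^3}{|\Omega|}\|K\sqrt{k_x}N\|_2^2 .
\]
Apply Lemma~\ref{lem:sqrt}, average over $b$ with Jensen's inequality, and use Lemma~\ref{lem:coarse}. This gives
\[
\Ex_{b,x}\|\Delta(\sqrt{\rho_{b,x}})\|_2^2
\le m^3\Big(\frac{\Ex_{b,x}\|\Delta(\rho_{b,x})\|_1}{m^2}\Big)^{1/6}
\le8r^3T^{1/6},
\]
and it also proves Eq.~\eqref{eq:sqrt-main}.

The left side is $f(\omega)$ for the coupling of $I/2$ realized by
\[
Y=\sqrt{(I+sx\sigma_b)/2}=\big(\sqrt{1-w}\,I+x\sqrt w\,\sigma_b\big)/\sqrt2,
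\qquad
w=\frac{1-\sqrt{1-s^2}}2\in\Big[\frac{s^2}4,\frac12\Big].
\]
The eigenvalues of $\omega$ are $1-w,\,w/3,\,w/3,\,w/3$. Since $\omega_0=I/4$, we have $\omega\ge(s^2/3)\,\omega_0$. Lemma~\ref{lem:transfer} now gives
\[
\delta\le2r^{3/2}\big(16r^3T^{1/6}\big)^{s^2/(12\pi)}\le3r^2\,T^{s^2/230}.
\]
The last step uses $s\le1$, $T\le1$ and $72\pi<230$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
For a pure state $\psi$, we have $\psi^2=\psi$ and $\kket\psi\bbra\psi=\psi\otimes\psi^{\mathsf T}$. Hence $Y=\psi$ realizes a coupling $\omega$ of $\gamma$ with $\omega\ge q\omega_0$ and $f(\omega)=2R$, where $R=R_{\cP^{\otimes n}}\le1$. Informational completeness makes $\gamma$ invertible. Lemma~\ref{lem:transfer} gives
\[
\delta_{\gamma^{\otimes n}}\le2r^{3/2}(4R)^{q/(4\pi)}\le3r^{3/2}R^{q/13}.\qedhere
\]
\end{proof}

\section{Generalization to arbitrary channels}\label{app:universal}

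For Haar-random and stabilizer product states there is an elementary argument. It rests on the fact that a uniformly random Pauli string is diagonal in a uniformly random product basis. The only difficulty is that a non-unital channel can concentrate its output on a small subspace, which we treat separately.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $Q$ be a uniformly random Pauli string. Replace each identity factor by an independent uniform choice of $X$, $Y$ or $Z$. The result is a uniformly random choice of one axis per qubit, and its product eigenbasis diagonalizes $Q$. In the Haar case, also conjugate $Q$ and this basis by independent Haar-random single-qubit unitaries. In both cases, $Q$ is a signed sum of the $d$ basis states, and a uniformly chosen basis state follows the training distribution. Therefore
\begin{equation}\label{eq:pauli}
d^{-1}\,\Ex\|\Delta(Q)\|_1\le2T .
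\end{equation}

Let $\Sigma=\cE(I)+\cF(I)$, so that $\Tr\Sigma=2d$ and $-\Sigma\le\Delta(Q)\le\Sigma$. For $L>0$, let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $L$. On Choi states, $\Pi$ acts on the output factor. The Pauli strings form an orthogonal operator basis, and $\|\Pi\Delta(Q)\Pi\|_\infty\le L$. Equation~\eqref{eq:pauli} thus gives
\begin{equation}\label{eq:low}
\|\Pi D\Pi\|_2^2=d^{-1}\,\Ex\|\Pi\Delta(Q)\Pi\|_2^2\le2LT .
\end{equation}
For unital channels, $L=2$ gives $\Pi=I$, and $\Delta(I)=0$. Lemma~\ref{lem:basic}(3) then yields $R_{\Haar_n}\le2T$.

In general, $\Pi^\perp=I-\Pi$ has rank at most $2d/L$. Let $J$ be either Choi state. A unit vector $|\phi\rangle$ in the range of $\Pi^\perp\otimes I$ has Schmidt rank at most $2d/L$. It therefore lies in the range of $I\otimes\Pi'$ for some projector $\Pi'$ of rank at most $2d/L$. The second marginal of $J$ is $I/d$, so $\langle\phi|J|\phi\rangle\le\Tr[J(I\otimes\Pi')]\le2/L$. Consequently,
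\[
\|\Pi^\perp J\|_2\le\|\Pi^\perp J^{1/2}\|_\infty\|J^{1/2}\|_2\le\sqrt{2/L}.
\]
Combining this with Eq.~\eqref{eq:low}, we find
\[
\|D\|_2^2\le\|\Pi D\Pi\|_2^2+2\|\Pi^\perp D\|_2^2\le2LT+16/L .
\]
Optimizing over $L$ gives $\|D\|_2^2\le8\sqrt{2T}$.

By convexity, $\|\Delta(I/d)\|_2^2\le\frac12\|\Delta(I/d)\|_1^2\le2T^2$. Lemma~\ref{lem:basic}(3) now gives $R_{\Haar_n}\le T^2+4\sqrt{2T}\le7\sqrt T$. Finally, Lemma~\ref{lem:basic}(4) gives
\begin{equation}\label{eq:tail}
\delta\le\tail_r(J_{\cE})+2^{7/4}\sqrt r\,T^{1/4},
\end{equation}
which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onesided}]
If $\cE$ has Kraus rank at most $r$, then $J_{\cE}$ and all its outputs on pure inputs have rank at most $r$. Lemma~\ref{lem:basic}(4) gives $T\le\sqrt r\,\Ex\|\Delta(\psi)\|_2\le\sqrt{2rR}$. Substituting this in Eq.~\eqref{eq:tail} yields $\delta\le2^{15/8}(r^5R)^{1/8}$. Equation~\eqref{eq:AB} follows because $\delta\le B+\delta^8/B^7$.

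The $i$th largest eigenvalue of a state is at most $1/i$. Hence $S(\cE)\ge\tail_r(J_{\cE})\log_2(r+1)$ for every channel $\cE$. Taking $r=\lfloor T^{-1/4}\rfloor$ in Eq.~\eqref{eq:tail} proves Eq.~\eqref{eq:entropy}.
\end{proof}

\section{Negative results}\label{app:nogo}

Throughout this appendix, global-Haar risks are computed with Lemma~\ref{lem:basic}(3).

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Suppose that $\nu>0$, and choose the $z$ axis along $\Ex\boldsymbol v$. Let $\Pi$ be the spectral projector on qubits $2,\dots,n$ for the event $\sum_{u\ge2}Z_u\le(n-1)\nu/2$. We compare the identity with the unitary $U=X\otimes\Pi+I\otimes\Pi^\perp$. For every state $\rho$,
\[
\tfrac12\|U\rho U^\dagger-\rho\|_1\le\|(U-I)\sqrt\rho\|_2\le2\sqrt{\Tr[\rho(I\otimes\Pi)]}.
\]
In the average training state, the $Z_u$ are independent signs with mean $\nu$. Hoeffding's and Jensen's inequalities give $T_{\cP^{\otimes n}}\le2e^{-(n-1)\nu^2/16}$. On the other hand, $0\le\Tr U/d\le1/2$. Hence $\|D\|_2^2=2(1-|\Tr U/d|^2)\ge3/2$, and $R_{\Haar_n}\ge1/2$.

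Suppose instead that $\cP$ is unbiased and not informationally complete. Then we can choose axes so that $v_y=0$ almost surely. Following Ref.~\cite{fah}, take $\cE(\rho)=(\rho+Y_1\rho Y_1)/2$ and $\cF(\rho)=(X_1\rho X_1+Z_1\rho Z_1)/2$, where $X_1,Y_1,Z_1$ are the Pauli matrices on the first qubit. These channels agree on every training state. However, $\|D\|_2^2=1$, so $R_{\Haar_n}\ge1/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
The construction uses two antipodal Hamming balls, the standard extremal example for reverse hypercontractivity~\cite{morss}. Choose the $z$ axis along a top eigenvector of $C$, so that $\Ex(v_x^2+v_y^2)=\eta$. Fix $t>0$ and put $M=\sum_uZ_u$. Let $\Pi_\pm$ be the spectral projector for $\pm M\ge t\sqrt n$, and let $\Pi_0=I-\Pi_+-\Pi_-$. Let $\cE$ and $\cF$ have Kraus operators $\{\Pi_++\Pi_-,\Pi_0\}$ and $\{\Pi_+-\Pi_-,\Pi_0\}$. Then
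\[
\Delta(\rho)=2(\Pi_+\rho\Pi_-+\Pi_-\rho\Pi_+),\qquad
\delta=\frac{2\Tr\Pi_+}d,\qquad
R_{\Haar_n}=\frac d{d+1}\,\delta^2 .
\]
As $n\to\infty$, $\delta$ tends to the probability that a standard Gaussian exceeds $t$ in absolute value. For large $t$, this probability is $e^{-(1+o(1))t^2/2}$.

Every $2\times2$ matrix satisfies $\|A\|_1^2=\|A\|_2^2+2|\det A|$. For a single-qubit state $\rho_u$, this gives
\[
\|e^{\theta Z/2}\rho_ue^{-\theta Z/2}\|_1^2=1+(v_x^2+v_y^2)\sinh^2\theta .
\]
For $\theta>0$, we also have $\|\Pi_+\rho\Pi_-\|_1\le e^{-\theta t\sqrt n}\|e^{\theta M/2}\rho e^{-\theta M/2}\|_1$. Therefore
\[
\Ex_{\rho\sim\cP^{\otimes n}}\big(\tfrac12\|\Delta(\rho)\|_1\big)^2\le4e^{-2\theta t\sqrt n}(1+\eta\sinh^2\theta)^n .
\]
With $\theta=t/(\eta\sqrt n)$, the right side tends to $4e^{-t^2/\eta}$. The left side bounds both $T_{\cP^{\otimes n}}^2$ and $R_{\cP^{\otimes n}}$. Letting first $n\to\infty$ and then $t\to\infty$ in either assumed inequality gives $\alpha\le\eta$.
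\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:environment}]
(1) Let $\cE$ measure the first $k$ qubits in the computational basis and replace them by one qubit that holds the parity of the outcome. Let $\cF$ do the same and then flip that qubit. Both channels leave the other qubits unchanged. The Choi states are maximally mixed on orthogonal subspaces of dimension $2^k$. On a product input, $\frac12\|\Delta(\psi)\|_1=\prod_{u\le k}|\Tr Z\psi_u|$, and each factor has Haar mean $1/2$.

(2) Let $\mathbf 1_P$ denote the point mass at the Pauli string $P$, and put
\[
c=\frac34\Big(\frac1n\sum_{u=1}^n\mathbf 1_{Z_u}-\frac13\mathbf 1_I\Big)\otimes(\mathbf 1_I-\mathbf 1_X).
\]
The positive and negative parts of $c$ are probability vectors with $n+1$ nonzero entries each. They define the two Pauli channels. We have $\|D\|_2^2=\|c\|_2^2\ge1/8$, so $R_{\Haar_{n+1}}\ge1/20$. The product-Haar risk is $\frac12\sum_{P,Q}c_Pc_Q\,3^{-|\{u:P_u\ne Q_u\}|}$~\cite{fah}. This equals
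\[
\frac12\cdot\frac9{16}\Big(\frac1n+\frac{n-1}{9n}-\frac29+\frac19\Big)\Big(2-\frac23\Big)=\frac1{3n}.
\]

(3) Take $\cF(\rho)=n^{-1}\sum_uZ_u\rho Z_u$. Then $\|D\|_2^2=1+1/n$, so $R_{\Haar_n}\ge1/3$. For a product input $\rho=\bigotimes_u\rho_u$, we have $\Delta(\rho)=n^{-1}\sum_uB_u\otimes\bigotimes_{u'\ne u}\rho_{u'}$. Here $B_u=\rho_u-Z\rho_uZ$ is traceless and satisfies $B_u^2\le I$. By Cauchy--Schwarz,
\[
\|\Delta(\rho)\|_1^2\le\|\rho^{-1/2}\Delta(\rho)\|_2^2=\frac1{n^2}\sum_u\Tr(\rho_u^{-1}B_u^2)\le\frac4{n\,(1-(1-p)^2)}\le\frac4{np},
\]
where the cross terms vanish because $\Tr B_u=0$. Hence $T_{\cP_p^{\otimes n}}\le1/\sqrt{np}$.
\end{proof}

\end{document}
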